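# The Price of Unknown Smoothness Constants in Variance Reduction for Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the complexity of minimizing a regularized average of $N$ smooth convex functions when their smoothness constants $L_i$ must be learned during the run. Let $R$ bound the initial distance to a minimizer, let $\varepsilon$ be the accuracy, and put $\kappa_i=R\sqrt{L_i/(N\varepsilon)}$. With known constants, the complexity is $N+\sum_i\kappa_i$. We prove that with unknown constants it is $N+\sum_i\kappa_i+Nh$, where $h$ is the largest integer such that $h$ of the $\kappa_i$ are at least $h$. One method, driven by short Barzilai–Borwein quotients and given no problem parameter, attains this bound for every list of constants. No randomized method does better, even if it is told the list up to order. In terms of the mean constant $\bar L$ and $Q=\bar LR^2/\varepsilon\ge1$, the complexity is $NQ^{1/3}+\sqrt{NQ}$.

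## 1 Introduction

We study the convex composite problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+r(x),\qquad f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1.1}$$
where each $f_i$ is convex and $L_i$-smooth and $r$ is a convex regularizer. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one chosen pair $(i,x)$. Values and proximal steps of $r$ are not counted. For an accuracy $\varepsilon$ and a bound $R$ on the initial distance to a minimizer, write
$$\bar L=\frac1N\sum_iL_i,\qquad \kappa_i=R\sqrt{\frac{L_i}{N\varepsilon}},\qquad Q=\sum_i\kappa_i^2=\frac{\bar LR^2}{\varepsilon}.$$
We omit logarithmic factors in this section.

Variance-reduced methods use the $L_i$ to choose both the step size and the sampling distribution. Prox-SVRG [1] samples in proportion to $L_i$, and Katyusha [2] then needs $N+\sqrt{NQ}$ queries. Jin, Sidford and Tian [3] sample according to $\sqrt{L_i}$. After the usual regularization, their method needs $N+\sum_i\kappa_i$ queries.

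A natural way to dispense with these constants is to read curvature from gradient differences. The short Barzilai–Borwein (BB) quotient [4] of a function $\phi$ at two points is
$$\frac{\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle}{\|\nabla\phi(u)-\nabla\phi(v)\|^2}.\tag{1.2}$$
Secant rules are known to work for deterministic convex problems [5, 6]. Fang, Yang and Chen [7] proposed the stochastic method PSGA, which evaluates (1.2) on the sampled components and raises or lowers its step accordingly. Their analysis assumes an upper bound on the steps that involves the smoothness constant. Their rule does not enforce this bound, and Section 4 shows that PSGA can diverge without it.

Other adaptive stochastic methods use safeguarded BB steps [8], auto-conditioned steps with adaptive batch sizes [9], or AdaGrad steps on a bounded domain [10]. Sampling from estimated constants is a successful heuristic [11], and sampling distributions have also been learned by regret minimization [12].

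To our knowledge, two questions remain open. (1) Can a method that learns curvature match one that knows every $L_i$? (2) If not, what is the best it can do? For a given $Q$, we know of no earlier worst-case bound without the individual $L_i$ that improves on the $N\sqrt Q$ queries of deterministic acceleration.

Our contributions answer both questions. Let $h$ be the largest integer such that at least $h$ of the $\kappa_i$ are at least $h$.

- We give a method that needs $N+\sum_i\kappa_i+Nh$ queries. It does not know any $L_i$, $R$ or $\varepsilon$, and the domain may be unbounded (Theorem 3.8).
- We prove a matching lower bound for every list $(L_i)$ and every randomized method (Theorem 3.11). Thus $Nh$ is the price of not knowing which component has which constant.
- For a given mean $\bar L$, the complexity is $NQ^{1/3}+\sqrt{NQ}$ (Corollary 3.12). At $Q=N$, this improves $N^{3/2}$ to the optimal $N^{4/3}$, while known constants allow $N$.

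Section 2 states the method and Section 3 proves the bounds. Section 4 gives examples, and Section 5 concludes.

## 2 Algorithms

The method repeatedly attempts an accelerated proximal-point step. Each attempt, called a *trial*, guesses a smoothness constant for every component. A trial that observes a quotient contradicting its guess *reports* that component. Half of the sampling probability is uniform, and the other half is spread over past reports.

**Table 1.** Query bounds, without logarithmic factors.

| Method | Needs | Queries | Worst case for given $Q\ge1$ |
|---|---|---|---|
| Accelerated proximal gradient [13] | nothing | $N+N\sqrt Q$ | $N\sqrt Q$ |
| Uniform sampling [2, 10] | $\max_iL_i$ or a bounded domain | $N+N\max_i\kappa_i$ | $N\sqrt Q$ |
| Importance sampling [3] | every $L_i$ | $N+\sum_i\kappa_i$ | $N+\sqrt{NQ}$ |
| Algorithm 1 | nothing | $N+\sum_i\kappa_i+Nh$ | $NQ^{1/3}+\sqrt{NQ}$ |

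**Remark 2.1.** Several ingredients are borrowed. The outer iteration follows Monteiro and Svaiter [14], with a Bregman error allowance similar to that of RECAPP [15]. The inner iteration is a version of random gradient extrapolation [16]. Returning either progress or a violated assumption is the idea of [17], and reweighting violators goes back to Clarkson [18]. The new step is a trial that keeps this dichotomy when the guesses are wrong for components whose curvature it never observes.

Put $\phi_i=f_i/N$ and $D_i(u,v)=\phi_i(u)-\phi_i(v)-\langle\nabla\phi_i(v),u-v\rangle$. We use the quotient
$$\tau_i(u,v)=\frac{2\min\{D_i(u,v),D_i(v,u)\}}{\|\nabla\phi_i(u)-\nabla\phi_i(v)\|^2},$$
with value $+\infty$ when the denominator vanishes. It is at most (1.2) and equals (1.2) for quadratics. Set
$$M=4N,\qquad\omega=1-1/M,\qquad T=\lceil11M\ln M\rceil,\qquad J=1+\lceil\log_8(2M)\rceil.$$

### Algorithm 1 (main method)

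**Step 1.** Choose any $x_0$ and $\eta_0>0$. Starting from $\eta=\eta_0$, halve $\eta$ until $x_1=\operatorname{prox}_{\eta r}(x_0-\eta\nabla f(x_0))$ satisfies
$$f(x_1)\le f(x_0)+\langle\nabla f(x_0),x_1-x_0\rangle+\frac{\|x_1-x_0\|^2}{2\eta}.$$
Set $z_1=x_1$, $A_1=H_1=\eta$, $k=1$ and $(c_1,\dots,c_N)=(1,0,\dots,0)$.

**Step 2.** Let $a>0$ solve $a^2=H_k(A_k+a)$, and put
$$y=\frac{A_kx_k+az_k}{A_k+a},\qquad\nu_i=1+\frac{Nc_i}{\sum_jc_j}.$$

**Step 3.** Run Algorithm 2 on $(x_k,y,H_k,\nu)$. It either reports an index or returns a point $w$ and an affine function $\ell\le F$.

**Step 4.** *Accept* the trial if it returns $(w,\ell)$ with
$$(A_k+a)F(w)\le A_kF(x_k)+a\ell(z_k)-\tfrac{a^2}2\|\nabla\ell\|^2.\tag{2.1}$$
In that case set $x_{k+1}=w$, $z_{k+1}=z_k-a\nabla\ell$, $A_{k+1}=A_k+a$ and $H_{k+1}=2H_k$.

**Step 5.** Otherwise *reject* it: keep $x,z,A$ unchanged and set $H_{k+1}=H_k/2$. If $i$ was reported, increase $c_i$ by one.

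**Step 6.** Increase $k$ and go to Step 2.

### Algorithm 2 (one trial, with input $x,y,H,\nu$)

Put
$$\gamma_i=\frac H{\nu_i^2},\qquad\pi_i=\frac{2\nu_i}M,\qquad\beta=\frac HM,\qquad\psi=r+\frac{\|\cdot-y\|^2}{2H}.$$
To *check* a pair $(u,v)$ for $i$ means to stop the trial and report $i$ if $\tau_i(u,v)<8\gamma_i$.

**Step 1.** Compute $g_i^\circ=\nabla\phi_i(x)$ for all $i$. Define the routine $\mathrm{Eval}(i,v,g^0)$ as follows. For $j=1,\dots,J$, compute
$$p^j=v-\gamma_i(g^{j-1}-g_i^\circ),\qquad g^j=\nabla\phi_i(p^j),$$
and check $(p^{j-1},p^j)$ for $i$ when $j\ge2$. Return $(u,g)=(v+\gamma_i(g^J-g^{J-1}),\,g^J)$.

**Step 2.** Set $(u_i,g_i)=\mathrm{Eval}(i,y,g_i^\circ)$ for all $i$, $w_0=y$ and $d_0=0$.

**Step 3.** For $t=1,\dots,T+1$, compute
$$q_t=w_{t-1}-\beta\Big(\sum_jg_j+\omega d_{t-1}\Big),\qquad w_t=\operatorname{prox}_{\beta\psi}(q_t).$$
If $t\le T$, draw $i$ with probability $\pi_i$, compute
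$$(u_i^+,g_i^+)=\mathrm{Eval}\Big(i,\ u_i+\frac{w_t-u_i}{2\nu_i},\ g_i\Big),\qquad d_t=\frac{g_i^+-g_i}{\pi_i},$$
and replace $(u_i,g_i)$ by $(u_i^+,g_i^+)$.

**Step 4.** Put $w=w_{T+1}$ and $s=(q_{T+1}-w)/\beta$. For each $i$, compute $(\hat u_i,\hat g_i)=\mathrm{Eval}(i,w,g_i^\circ)$ and let $p_i$ be the last point queried in this call. Check $(x,p_i)$ and $(w,p_i)$ for $i$. Return $w$ and
$$\ell(v)=\sum_i\big[\phi_i(p_i)+\langle\hat g_i,v-p_i\rangle\big]+r(w)+\Big\langle s-\frac{w-y}H,\,v-w\Big\rangle.$$

Since $s\in\partial\psi(w)$, we have $\ell\le F$. Since $\sum_i\nu_i=M/2$, the $\pi_i$ sum to one, and
$$\sum_i\gamma_i^{-1}\le\frac{M^2}{4H}.\tag{2.2}$$
A trial makes $O(N\log^2N)$ queries.

## 3 Convergence Analysis

We first fix the definition, the assumption and the standard inequality used below.

**Definition 3.1.** The *h-index* of $(\kappa_i)$ is the largest $h\in\{0,\dots,N\}$ such that $\kappa_i\ge h$ for at least $h$ indices $i$.

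**Assumption 3.2.** We have $N\ge2$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex with $L_i$-Lipschitz gradient, where $L_i>0$. The function $r$ is proper, closed and convex. The minimum $F^*$ is attained at some $x^*$ with $\|x_0-x^*\|\le R$.

**Lemma 3.3** ([19, Theorem 2.1.5]). *If $\phi$ is convex and $\gamma^{-1}$-smooth on $\mathbb R^n$, then*
$$\frac\gamma2\|\nabla\phi(u)-\nabla\phi(v)\|^2\le\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle\le\frac{\|u-v\|^2}{2\gamma}.$$

In particular $\tau_i\ge N/L_i$. Hence
$$i\text{ can be reported only if }\ \nu_i^2<8HL_i/N.\tag{3.1}$$
Suppose a pair passes its check, and put $\Delta=\nabla\phi_i(u)-\nabla\phi_i(v)$. The identity $D_i(u,v)+D_i(v,u)=\langle\Delta,u-v\rangle$ gives
$$\|\Delta\|\le\frac{\|u-v\|}{8\gamma_i},\qquad4\gamma_i\|\Delta\|^2\le D_i(u,v)\le\frac{\|u-v\|^2}{8\gamma_i}.\tag{3.2}$$

### 3.1 The upper bound

Assumption 3.2 is in force throughout. The first lemma holds for every outcome of the sampling.

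**Lemma 3.4.** *For all $k$, we have $F(x_k)-F^*\le R^2/(2A_k)$ and $A_k/(A_k+a)\ge1/4$. An accepted trial increases $\sqrt{A_k}$ by at least $\sqrt{H_k}/2$.*

*Proof.* Let $E_k=A_k(F(x_k)-F^*)+\frac12\|z_k-x^*\|^2$. The proximal gradient inequality [13, Lemma 2.3] gives $E_1\le R^2/2$. At an accepted trial,
$$\tfrac12\|z_{k+1}-x^*\|^2=\tfrac12\|z_k-x^*\|^2+a\ell(x^*)-a\ell(z_k)+\tfrac{a^2}2\|\nabla\ell\|^2.$$
Adding (2.1) and using $\ell(x^*)\le F^*$ gives $E_{k+1}\le E_k$. A rejection leaves $E_k$ unchanged.

Since $a\ge H_k$, induction gives $H_k\le2A_k$. Thus $a^2\le2A_k(A_k+a)$, so $a\le3A_k$. Finally, $\sqrt{A_k+a}-\sqrt{A_k}\ge a/(2\sqrt{A_k+a})=\sqrt{H_k}/2$. ∎

Now fix the input of one trial. We analyze it through the tilted Moreau envelopes
$$\tilde\phi_i(u)=\min_p\Big\{\phi_i(p)+\langle g_i^\circ,u-p\rangle+\frac{\|u-p\|^2}{2\gamma_i}\Big\}.$$
These functions are fixed during the trial. They are convex and $\gamma_i^{-1}$-smooth whatever the true $L_i$ are.

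**Lemma 3.5.** *If $\mathrm{Eval}(i,v,g^0)$ returns $(u,g)$, then*
$$g=\nabla\tilde\phi_i(u),\qquad\|u-v\|\le\frac{\gamma_i}M\|g-g^0\|.\tag{3.3}$$

*Proof.* We have $u=p^J+\gamma_i(\nabla\phi_i(p^J)-g_i^\circ)$. This is the optimality condition for $p^J$ in the definition of $\tilde\phi_i(u)$, so $\nabla\tilde\phi_i(u)=g_i^\circ+(u-p^J)/\gamma_i=g$.

By (3.2), $\|g^j-g^{j-1}\|\le\|g^{j-1}-g^{j-2}\|/8$ for $j\ge2$. Therefore $\|g^J-g^{J-1}\|\le\|g^1-g^0\|/(2M)$ and $\|g^J-g^0\|\ge\frac67\|g^1-g^0\|$. ∎

Define the *ideal run* of Steps 2 and 3 as follows. Whenever a call $\mathrm{Eval}(i,v,\cdot)$ would report, it instead returns $(v,\nabla\tilde\phi_i(v))$, and the run continues. Every call in the ideal run satisfies (3.3). The actual run coincides with the ideal run if there is no report.

Let $w^*$ minimize $\sum_i\tilde\phi_i+\psi$. Put $g_i^*=\nabla\tilde\phi_i(w^*)$, $G^*=\sum_ig_i^*$, $e_t=w_t-w^*$ and
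$$B_i(u)=\tilde\phi_i(u)-\tilde\phi_i(w^*)-\langle g_i^*,u-w^*\rangle\ge0.$$
Let $G_t=\sum_ig_i$ and $B^t=\sum_iB_i(u_i)$, both taken after $t$ updates of the table $(u_i,g_i)$.

**Lemma 3.6.** *In the ideal run, the quantity*
$$V_t=\frac{\|e_t-\beta d_t\|^2}{2\beta}+\frac{\|e_t\|^2}H+MB^t$$
*satisfies $\mathbb EV_t\le\omega^tV_0$ for $t\le T$.*

*Proof.* Condition on the draws before step $t$. Then $w_t$ is determined, and so is the pair $(u_i^+,g_i^+)$ that would result from drawing each $i$. Write $\Delta_i=g_i^+-g_i$. By (3.3),
$$e_t=(u_i^+-w^*)+(2\nu_i-1)(u_i^+-u_i)+\xi_i,\qquad\|\xi_i\|\le\pi_i\gamma_i\|\Delta_i\|.$$
Lemma 3.3 and Young's inequality give
$$\begin{aligned}
\langle g_i^+-g_i^*,u_i^+-w^*\rangle&\ge B_i(u_i^+)+\tfrac{\gamma_i}2\|g_i^+-g_i^*\|^2,\\
\langle g_i^+-g_i^*,u_i^+-u_i\rangle&\ge B_i(u_i^+)-B_i(u_i)+\tfrac{\gamma_i}2\|\Delta_i\|^2,\\
\langle g_i^+-g_i^*,\xi_i\rangle&\ge-\tfrac{\gamma_i}2\|g_i^+-g_i^*\|^2-\tfrac{\gamma_i\pi_i^2}2\|\Delta_i\|^2.
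\end{aligned}$$
Since $\nu_i\ge1$ and $\pi_i^2\le\nu_i/2$, we have $(2\nu_i-1-\pi_i^2)\gamma_i/2\ge\nu_i\gamma_i/4=\beta/(2\pi_i)$. Hence
$$\langle g_i^+-g_i^*,e_t\rangle\ge M\pi_i\big(B_i(u_i^+)-B_i(u_i)\big)+B_i(u_i)+\frac\beta{2\pi_i}\|\Delta_i\|^2.$$
Sum over $i$. With $\mathbb E_t$ denoting the conditional expectation, we obtain
$$\langle G_{t-1}-G^*,e_t\rangle\ge\mathbb E_t\Big[MB^t+\frac\beta2\|d_t\|^2-\langle d_t,e_t\rangle\Big]-\omega MB^{t-1}.\tag{3.4}$$

Next, $(q_t-w_t)/\beta\in\partial\psi(w_t)$ and $-G^*\in\partial\psi(w^*)$. Strong convexity of $\psi$ gives
$$\Big\langle\frac{e_{t-1}-e_t}\beta-\omega d_{t-1}-(G_{t-1}-G^*),\,e_t\Big\rangle\ge\frac{\|e_t\|^2}H.$$
Applying Young's inequality to $\langle e_{t-1}-\omega\beta d_{t-1},e_t\rangle$, we get
$$\Big(\frac1{2\beta}+\frac1H\Big)\|e_t\|^2+\langle G_{t-1}-G^*,e_t\rangle\le\frac{\|e_{t-1}\|^2}{2\beta}-\omega\langle d_{t-1},e_{t-1}\rangle+\frac{\omega^2\beta}2\|d_{t-1}\|^2.$$
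Insert (3.4), and use $\omega^2\le\omega$ and $\frac1{2\beta}\le\omega(\frac1{2\beta}+\frac1H)$. The result is $\mathbb E_tV_t\le\omega V_{t-1}$. ∎

The next lemma is the central one. It requires no relation between $H$, $\nu$ and the $L_i$.

**Lemma 3.7.** *Given the past, the probability that a trial is rejected without a report is at most $1/32$.*

*Proof.* We proceed in three steps.

**Step 1: the ideal run is accurate.** Put $W^*=\|y-w^*\|^2/H+\sum_i\gamma_i\|g_i^*-g_i^\circ\|^2$. For the initial table, (3.3) and smoothness of $\tilde\phi_i$ give
$$\|u_i-w^*\|\le\|y-w^*\|+\frac{\|u_i-w^*\|+\gamma_i\|g_i^*-g_i^\circ\|}M.$$
So $\|u_i-w^*\|\le2\|y-w^*\|+\gamma_i\|g_i^*-g_i^\circ\|$. By Lemma 3.3 and (2.2), $B^0\le M^2W^*$, and therefore $V_0\le2M^3W^*$.

We have $\omega^T\le M^{-11}$ and $M\ge8$. By Lemma 3.6 and Markov's inequality, with probability at least $31/32$,
$$V:=V_T\le\frac{W^*}{64M^4}.\tag{3.5}$$
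Assume that (3.5) holds and that there is no report. We show that the trial is accepted.

**Step 2: the residual is small.** Let $q^*=w^*-\beta G^*$, so that $w^*=\operatorname{prox}_{\beta\psi}(q^*)$. Then
$$q_{T+1}-q^*=\omega(e_T-\beta d_T)+(1-\omega)e_T-\beta(G_T-G^*).$$
Lemma 3.3 and (2.2) give $\|G_T-G^*\|^2\le M^2B^T/(2H)$. Thus each of $e_T-\beta d_T$, $e_T$ and $\beta(G_T-G^*)$ has norm at most $\sqrt{HV}$. Both $\operatorname{prox}$ and $I-\operatorname{prox}$ are nonexpansive, so
$$\|w-w^*\|\le2\sqrt{HV},\qquad\|s+G^*\|\le2M\sqrt{V/H}.$$
Put
$$\hat\Delta_i=\hat g_i-g_i^\circ,\qquad\Gamma=\sum_i\gamma_i\|\hat\Delta_i\|^2,\qquad W=\frac{\|y-w\|^2}H+\Gamma,\qquad\rho=\sum_i\hat g_i+s.$$
By (3.3),
$$\|\hat g_i-g_i^*\|\le\frac{\|\hat\Delta_i\|}M+\frac{\|w-w^*\|}{\gamma_i}.\tag{3.6}$$
In particular $\|g_i^*-g_i^\circ\|\le2\|\hat\Delta_i\|+\|w-w^*\|/\gamma_i$. With (2.2), this gives $W^*\le8W+3M^2V$, and (3.5) then implies $V\le W/(4M^4)$. Summing (3.6), and using Cauchy–Schwarz and (2.2), we obtain
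$$\sqrt H\|\rho\|\le\tfrac12\sqrt\Gamma+\big(\tfrac12M^2+2M\big)\sqrt V\le\sqrt W.\tag{3.7}$$

**Step 3: the test holds.** We have $\nabla\ell=\rho+(y-w)/H$ and $A_k\ell(x)+a\ell(z_k)=(A_k+a)\ell(y)$. Dividing (2.1) by $A_k+a$ shows that it is equivalent to
$$F(w)-\ell(w)+\frac H2\|\rho\|^2\le\frac{\|y-w\|^2}{2H}+\frac{A_k}{A_k+a}\big(F(x)-\ell(x)\big).\tag{3.8}$$
Since $\hat u_i-p_i=\gamma_i\hat\Delta_i$, (3.3) gives $\|w-p_i\|\le\frac98\gamma_i\|\hat\Delta_i\|$. The final checks passed, so (3.2) yields
$$F(w)-\ell(w)=\sum_iD_i(w,p_i)\le\frac\Gamma4,\qquad F(x)-\ell(x)\ge\sum_iD_i(x,p_i)\ge4\Gamma.$$
By (3.7), the left side of (3.8) is at most $\|y-w\|^2/(2H)+3\Gamma/4$. By Lemma 3.4, the right side is at least $\|y-w\|^2/(2H)+\Gamma$. ∎

We can now state the complexity of the method.

**Theorem 3.8.** *There is an absolute constant $C$ with the following property. Let $\varepsilon>0$, $\delta\in(0,1)$ and*
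$$K\ge C\Big(h+\frac1N\sum_i\kappa_i+\log\frac N\delta+|\log(\eta_0\bar L)|\Big).$$
*With probability at least $1-\delta$, Algorithm 1 satisfies $F(x_k)-F^*\le\varepsilon$ for all $k>K$. Its query complexity is therefore*
$$O\Big(\log^2N\Big[\sum_i\kappa_i+Nh+N\log\frac N\delta+N|\log(\eta_0\bar L)|\Big]\Big).$$

*Proof.* By Lemma 3.4, it suffices to show $A_{K+1}\ge R^2/(2\varepsilon)$. We may assume $H_1=A_1<R^2/(2\varepsilon)$. Choose $H_*\in\{2^jH_1:j\in\mathbb Z\}$ with
$$\frac{32R^2}{\varepsilon K^2}\le H_*<\frac{64R^2}{\varepsilon K^2}.$$
Consider the first $K$ trials, and call a trial *low* if $H_k\le H_*$.

**Step 1: few low trials are rejected.** During these trials $\sum_jc_j\le K$. If a low trial reports $i$, then (3.1) gives
$$1+\frac{Nc_i}K\le\nu_i<\frac{23\kappa_i}K.$$
This forces $\kappa_i>K/23\ge h+1$, which holds for at most $h$ indices. It also forces $c_i<23\kappa_i/N$, and each report of $i$ increases $c_i$. Hence the number of low trials with a report is at most
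$$h+\frac{23}N\sum_i\kappa_i\le\frac K{16}.$$
By Lemma 3.7 and the Azuma–Hoeffding inequality, at most $K/16$ trials are rejected without a report, except with probability $e^{-K/512}\le\delta$. Outside that event, the number $b$ of rejected low trials is at most $K/8$.

**Step 2: the starting level is close.** Put $j_0=|\log_2(H_1/H_*)|$. We have $H_1/H_*\le K^2$. Also $H_1\ge\min\{\eta_0,1/(2\bar L)\}$ and $\bar LR^2/\varepsilon\le(\sum_i\kappa_i)^2\le N^2K^2$. Therefore
$$H_*/H_1\le64N^2\max\{2,1/(\eta_0\bar L)\}.$$
For large $C$, it follows that $j_0\le K/4$.

**Step 3: many long steps are accepted.** We count steps as in [20]. The integer $\log_2(H_k/H_*)$ rises by one at an acceptance and falls by one at a rejection. Let $S$ be the number of acceptances with $H_k\ge H_*$.

Rejections with $H_k>H_*$ number at most $S+\log_2^+(H_1/H_*)$. Acceptances with $H_k<H_*$ number at most $b+\log_2^+(H_*/H_1)$. Thus $K\le2S+2b+j_0$, and $S\ge K/4$. Lemma 3.4 now gives
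$$A_{K+1}\ge\frac{K^2H_*}{64}\ge\frac{R^2}{2\varepsilon}.$$

Step 1 of Algorithm 1 costs $O(N+N\log^+(\eta_0\bar L))$ queries, and each trial costs $O(N\log^2N)$. ∎

**Remark 3.9.** (a) If the $L_i$ are known, fix $\nu_i=1+N\sqrt{L_i}/\sum_j\sqrt{L_j}$. Then no low trial reports, and the same proof gives the bound without $Nh$.

(b) Take $\delta=K^{-2}$ and use $h\le N$. The Borel–Cantelli lemma gives $F(x_k)-F^*=O(k^{-2})$ almost surely.

(c) Apply Step 1 of Algorithm 1 at $x_k$ and call the result $x_k'$. Then $\|x_k'-x_k\|^2\le2\eta(F(x_k)-F^*)$ and $\operatorname{dist}(0,\partial F(x_k'))\le(\eta^{-1}+\bar L)\|x_k'-x_k\|$. So the stationarity measure of [7] is $O(1/k)$ almost surely at these points.

### 3.2 The lower bound

We use chains with flat regions along random directions, as in Woodworth and Srebro [21]. Splitting a chain among components also appears in [22]. Here the chain occupies only a few components, and each is indistinguishable from the others until its turn comes. A query very far from the origin could expose them. The next lemma prevents this.

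**Lemma 3.10.** *Let $R,\Lambda,\lambda,\varepsilon>0$. Consider differentiable convex functions $P\ge0$ on $\mathbb R^n$ that are $\Lambda$-Lipschitz with $P(0)\le\Lambda$. There are a radius $R'$, independent of $n$, and a map $P\mapsto\widehat P$ such that:*

1. *$\widehat P$ is convex, $\widehat P\ge P$, and $\widehat P(x)=P(x)$ for $\|x\|\le R$.*
2. *If $P$ is $(L/2)$-smooth and $L\ge\lambda$, then $\widehat P$ is $L$-smooth.*
3. *The value and gradient of $\widehat P$ at $x$ are determined by $x$, $P(x)$ and $\nabla P(x)$.*
4. *For $\|x\|\ge R'$, they do not depend on $P$, and $\widehat P(x)>\varepsilon$.*

*Proof.* Let $U$ be the Moreau envelope of $2\Lambda(\|x\|-R)_+$ with parameter $2/\lambda$. It is convex, $2\Lambda$-Lipschitz and $(\lambda/2)$-smooth, and it vanishes for $\|x\|\le R$. Put $Z=18\Lambda^2/\lambda$ and
$$\chi(s)=\begin{cases}s,&s\ge0,\\s+s^2/(2Z),&-Z\le s\le0,\\-Z/2,&s\le-Z,\end{cases}\qquad\widehat P=U+\chi(P-U).$$
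The function $(p,u)\mapsto u+\chi(p-u)$ is convex and nondecreasing in each variable, and $\chi(s)\ge s$. This proves 1, and 3 is immediate.

The gradient $\chi'\nabla P+(1-\chi')\nabla U$ has Lipschitz constant at most $L/2+9\Lambda^2/Z\le L$, which proves 2. Finally, $U(x)\ge2\Lambda(\|x\|-R)-4\Lambda^2/\lambda$ and $P(x)\le\Lambda(1+\|x\|)$. So $\widehat P=U-Z/2>\varepsilon$ for large $\|x\|$, which proves 4. ∎

**Theorem 3.11.** *There is an absolute constant $c>0$ with the following property. Fix $L_1\ge\dots\ge L_N>0$ and $R,\varepsilon>0$. Consider a randomized method that knows these numbers and $r$, and may query anywhere in $\mathbb R^n$. Suppose that, in every dimension, it outputs $x$ with $F(x)-F^*\le\varepsilon$ with probability at least $2/3$ on every problem that satisfies Assumption 3.2 after some reordering of the components. Then its worst-case number of queries is at least*
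$$c\Big(N+\sum_i\kappa_i+Nh\Big).$$
*If the order is also known, the lower bound $c(N+\sum_i\kappa_i)$ holds.*

*Proof.* Take $x_0=0$. We prove a lower bound for each of the three terms.

**Step 1: the term $N$.** Let $n=1$ and let $r$ be the indicator of $[-R,R]$. One uniformly chosen $\phi_i$ equals $\pm2\varepsilon x/R$, with a random sign, and the others vanish. No point is $\varepsilon$-optimal for both signs. With at most $N/4$ queries, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$.

**Step 2: chains.** From now on $r=0$. We use one or more chains with $m\ge1$ links in total, built on $m$ uniformly random orthonormal vectors. Put $b=R/\sqrt m$ and $\zeta=b/(4m)$. Let $\theta(s)=s_+^2/2$ for $s\le b$, continued with slope $b$ for $s>b$.

A chain of length $l$ and constant $L$ has its own vectors $v_1,\dots,v_l$. Its $j$-th link is the function
$$\frac L{8N}\,\theta(t_{j-1}-t_j-\zeta),\qquad t_0=b,\quad t_j=\langle v_j,x\rangle.$$
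Any sum of links from one chain is $L/(2N)$-smooth. If $t_l\le\zeta$, the arguments of $\theta$ have mean at least $b/(2l)$. By Jensen's inequality, the links then sum to at least
$$\frac L{8N}\,l\,\theta\Big(\frac b{2l}\Big)=\frac{LR^2}{64Nlm}.\tag{3.9}$$

Each component will receive links from at most one chain. Let $P_i$ be their sum, possibly zero, and set $\phi_i=\widehat P_i$. Here Lemma 3.10 is used with $\lambda=L_N/N$ and a common, sufficiently large $\Lambda$ independent of $n$. A component $f_i$ with links of constant $L\ge L_N$ is then $L$-smooth, and a component without links is $L_N$-smooth. The point $b\sum v$, summed over all $m$ vectors, has norm $R$ and objective value $F^*=0$.

**Step 3: links are found one at a time.** We compare the true oracle with a simulated one. Initially no vector is revealed. Link $j$ of a chain is *current* if $v_1,\dots,v_{j-1}$ are revealed and $v_j$ is not. When the queried component contains a current link, the simulated oracle reveals that link's vector $v_j$. It then answers after deleting all links that involve an unrevealed vector.

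In the simulated run, given the past, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. For a query or output $x$ with $\|x\|<R'$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle v,x\rangle|>\zeta/2\big)\le\frac{4R'^2}{\zeta^2(n-m)}.$$
Fix the query budget and take $n$ large. With probability at least $11/12$, none of these events occurs.

In that case, at a query with $\|x\|<R'$, each deleted link involves two vectors that were unrevealed when $x$ was chosen. Its value and gradient are therefore zero. At a query with $\|x\|\ge R'$, the links do not affect the answer. So the true and simulated runs coincide. Moreover, either the output has norm at least $R'$, and then $F>\varepsilon$, or (3.9) applies to every chain whose last vector is unrevealed.

**Step 4: the term $\sum_i\kappa_i$.** Give component $i$ a whole chain of constant $L_i$ and length $l_i=\lfloor\kappa_i/16\rfloor$. Suppose $m=\sum_il_i\ge1$. Each query reveals at most one vector. After at most $m/2$ queries, the unfinished chains have total length at least $m/2$.

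By (3.9), an unfinished chain contributes at least $\varepsilon\kappa_i^2/(64l_im)\ge4\varepsilon l_i/m$. The gap thus exceeds $\varepsilon$ with probability at least $11/12$. So at least $\frac12\sum_i\lfloor\kappa_i/16\rfloor$ queries are needed. This step and Step 1 use no reordering.

**Step 5: the term $Nh$.** Suppose $m=\lfloor h/16\rfloor\ge1$. Take one chain of length $m$ and constant $L_h$. Place link $j$ in component $\sigma(j)$, where $\sigma$ is a uniformly random permutation. The problem is admissible because $L_h\le L_j$ for $j\le m$. The value in (3.9) is $\varepsilon\kappa_h^2/(64m^2)\ge4\varepsilon$.

Call the period during which link $j$ is current *stage $j$*. The simulated answers before this stage do not depend on where links $j,\dots,m$ are placed. At its start, $\sigma(j)$ is therefore uniform on $N-j+1\ge N/2$ indices. Until $\sigma(j)$ is queried, the answers reveal only that it has been missed. So the stage ends within $N/16$ queries with probability at most $1/8$.

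To finish the chain within $mN/32$ queries, at least $m/2$ stages must end that quickly. By Markov's inequality, this has probability at most $1/4$. The success probability is then at most $\frac14+\frac1{12}<\frac23$.

Altogether, the method needs at least
$$\max\Big\{\frac N4,\ \frac12\sum_i\Big\lfloor\frac{\kappa_i}{16}\Big\rfloor,\ \frac N{32}\Big\lfloor\frac h{16}\Big\rfloor\Big\}$$
queries. The first term absorbs the rounding in the other two. ∎

The two theorems also settle the class defined by the mean smoothness constant.

**Corollary 3.12.** *Suppose that $\bar L$, $R$ and $\varepsilon$ are known, the individual $L_i$ are not, and $Q\ge1$. Up to a factor $O(\log^3N)$, the randomized query complexity of (1.1) is*
$$NQ^{1/3}+\sqrt{NQ}.$$

*Proof.* We have $h^3\le\sum_i\kappa_i^2=Q$ and $\sum_i\kappa_i\le\sqrt{NQ}$. Theorem 3.8 with $\eta_0=1/\bar L$ gives the upper bound.

For the lower bound, put $l=\min\{N,\lceil Q^{1/3}\rceil\}$ and choose the $L_i$ so that
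$$\kappa_i^2=\frac Q{2N}+\frac Q{2l}\mathbf 1\{i\le l\}.$$
Then $\sum_i\kappa_i\ge\sqrt{NQ/2}$ and $h\ge\lfloor l/4\rfloor$. Theorem 3.11 gives $\Omega(Nl+\sqrt{NQ})$. If $Q\le N^3$, then $l\ge Q^{1/3}$. Otherwise $\sqrt{NQ}\ge NQ^{1/3}$. ∎

## 4 Examples

The examples in this section are analytic. We report no numerical experiments.

### 4.1 Smoothness profiles

**Table 2.** Query bounds for three profiles, without logarithmic factors.

| Profile | Order of $h$ | Known $L_i$ | Unknown $L_i$ (optimal) | Uniform-sampling bound |
|---|---|---|---|---|
| All $\kappa_i=\kappa\ge1$ | $\min\{N,\kappa\}$ | $N\kappa$ | $N\kappa$ | $N\kappa$ |
| $\kappa_1=N$, all others $1$ | $1$ | $N$ | $N$ | $N^2$ |
| $\kappa_i=N/i$ | $\sqrt N$ | $N$ | $N^{3/2}$ | $N^2$ |

Learning the constants costs only logarithmic factors when the components are alike, or when a bounded number stand out. Since $\sum_i\kappa_i\ge h^2$, the ratio $Nh/(N+\sum_i\kappa_i)$ never exceeds $\sqrt N/2$. The third profile attains this ratio up to a logarithm.

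### 4.2 The PSGA rule without a step bound

Run PSGA [7] with identical components $f_i(x)=15x^2/2$, zero regularizer and surrogate, refresh parameter $m=9$, and $\eta_0=4/5$. Its gradient estimate is exact and its quotient is $1/15$. We also use this value at the first iteration, where the quotient is formally $0/0$.

The rule divides the step by $4$ when $15\eta\ge2$ and multiplies it by $16$ when $15\eta\le1$. Thus $15\eta_k$ cycles through $3,\frac34,12$, and
$$x_{k+1}=\Big(1-\frac k{k+1}\,15\eta_k\Big)x_k.$$
No factor vanishes, and the absolute value of the product over a cycle tends to $2\cdot\frac14\cdot11=\frac{11}2$. The iterates diverge from every $x_1\ne0$. So the step bound assumed in [7] cannot simply be dropped. In Algorithm 1, the test (2.1) takes its place.

## 5 Conclusion

Up to logarithmic factors, convex composite finite-sum optimization with unknown smoothness constants takes $N+\sum_i\kappa_i+Nh$ queries. Short BB quotients of individual components provide enough information to reach this bound, and no other use of first-order queries avoids the term $Nh$.

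The method uses function values, may reject trials, and stores $O(N)$ vectors. The lower bound needs large dimension. It remains open whether the logarithmic factors can be removed, and whether the same bound is attainable with a constant number of stored vectors.
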